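# Computing True and Inconsistent Tuples in Tables with Nulls and Functional Dependencies: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent and Spyratos assign one of four truth values to every tuple, given a table with nulls that may violate its functional dependencies. Their central result states that an extended chase, followed by a test on attribute closures, computes the true tuples and the inconsistent tuples. As printed, this result is false: the chase can miss tuples, and the test can declare a true tuple inconsistent.

Our contributions are the following: (a) keeping the semantics unchanged, we correct both steps and prove the corrected result for all tables and all sets of dependencies, using two short lemmas; (b) we recover the polynomial time bound for a fixed universe and fixed dependencies; (c) for domains with at least two values, we determine exactly the sets of dependencies for which the printed result holds on every table; and (d) for the corrected chase, we derive the treatment of false tuples and the inclusions between consistent query answers.

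**Keywords:** Inconsistent database · Functional dependency · Null value · Chase · Partition semantics

## 1 Introduction

A table assembled from several sources is often both incomplete and contradictory. Suppose that a bank records accounts ($A$), branches ($B$), cities ($C$) and economic zones ($E$), subject to $A\to B$, $B\to C$ and $C\to E$. Merging its files yields the table of Figure 1.

| $A$ | $B$ | $C$ | $E$ |
|---|---|---|---|
| $a$ | | $c$ | $e$ |
| $a$ | | $c$ | $e'$ |
| $a'$ | $b$ | $c$ | |

**Fig. 1** A merged table $D$

The city $c$ has been placed in two zones, and we would like to know which other data this conflict affects. In the semantics of Laurent and Spyratos [6], it affects the account $a'$, which determines $c$ through the branch $b$. It does not affect the account $a$: no branch is recorded for $a$, and the semantics does not assume that one exists.

The central result of [6] is its Proposition 4, which describes all true and all inconsistent tuples in terms of a chased table. Its proof rests on five appendices. That result cannot be proved as printed. For instance, it declares the account $a$ inconsistent. We therefore prove a corrected statement, of the same form and the same generality, and then deduce the printed one for every set of dependencies that makes it valid on all tables.

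The proof uses a single object: a family of sets of constants, closed under the dependencies. This family is the result of the chase and is itself a model. To show that a tuple is not inconsistent, we append to the family a part of one of its own members. This creates no new constraint, so the result is again a model.

The contributions are as follows.

1. We characterize the true and the inconsistent tuples, with no restriction on the table or on the dependencies (Proposition 1). The whole proof is in Sections 4.1 and 4.2 and uses no earlier result.
2. We identify false tuples on demand, and we recover the time bound of [6] for a fixed universe and fixed dependencies (Propositions 2 and 3).
3. We give two counterexamples to the printed statement. For domains with at least two values, we give a necessary and sufficient condition on the dependencies for it to hold on every table (Proposition 4).
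4. We prove the inclusions of [6] between consistent answers, for the corrected chase (Proposition 5).

Sections 2 and 3 recall the model and its semantics, and Section 4 contains the main proof. Section 5 discusses earlier work and the printed algorithms. Section 6 treats query answering and Section 7 concludes. Numbered items of [6] refer to its arXiv version.

## 2 The Model

The definitions of Sections 2 and 3 are those of [6], which builds on the partition model [4, 9]. We write tuples as sets.

### 2.1 Tuples and Tables

Let $U$ be a finite set of attributes. Each attribute $A$ has a domain, whose elements are called *constants* or *$A$-values*. Constants are tagged with their attribute, so the domains are disjoint.

A *row* is a finite nonempty set $r$ of constants. Its *schema* $sch(r)$ is the set of attributes for which it contains a value. A *tuple* is a row with at most one value per attribute, and its *sub-tuples* are its nonempty subsets. Juxtaposition denotes union, and $T$ and $Q$ denote the schemas of tuples $t$ and $q$.

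We write $t.X$ for the restriction of $t$ to $X\subseteq T$. For an $A$-value $a$, we write $t[a]$ for the tuple that has $A$-value $a$ and agrees with $t$ on all other attributes.

A *table* $D$ is a finite set of tuples, and $\mathsf{LoCl}(D)$ is the set of all sub-tuples of its tuples.

### 2.2 Functional Dependencies

Let $\mathcal{FD}$ be a set of dependencies $X\to A$, with $X\neq\emptyset$ and $A\notin X$. For $T\subseteq U$, let $\pi_T(\mathcal{FD})$ consist of those with $XA\subseteq T$.

For $Q\subseteq T$, the *closure of $Q$ within $T$*, denoted by $Q^+_T$, is obtained from $Q$ by adding $A$ whenever $X\to A$ is in $\pi_T(\mathcal{FD})$ and $X$ is already present. The usual closure is $Q^+=Q^+_U$.

Let $\mu$ map each constant to a subset of $\mathbb N$, and put $\mu(r)=\bigcap_{a\in r}\mu(a)$ for every row $r$.

**Definition 1.** The mapping $\mu$ is a *model* of $\Delta=(D,\mathcal{FD})$ if:

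1. $\mu(t)\ne\emptyset$ for every $t$ in $D$;
2. for every $X\to A$ in $\mathcal{FD}$, every tuple $x$ over $X$ and every $A$-value $a$, $\mu(xa)\neq\emptyset$ implies $\mu(x)\subseteq\mu(a)$.

## 3 Semantics

A tuple $q$ is *potentially true*, written $\Delta\vdash q$, if $\mu(q)\ne\emptyset$ in every model $\mu$. It is *potentially false* if there are distinct values $a,a'$ of one attribute such that $\mu(q)\subseteq\mu(a)\cap\mu(a')$ in every model $\mu$.

**Definition 2.** The truth value of a tuple in $\Delta$ is given by the following table.

| | not potentially false | potentially false |
|---|---|---|
| potentially true | *true* | *inconsistent* |
| not potentially true | *unknown* | *false* |

**Example 1.** Consider Figure 1. Every model satisfies $\mu(a')\subseteq\mu(b)\subseteq\mu(c)\subseteq\mu(e)\cap\mu(e')$, so $a'$ is inconsistent. Now let

$$\mu(a)=\{1,3\},\qquad \mu(a')=\mu(b)=\{2\},\qquad \mu(c)=\mu(e)=\mu(e')=\{1,2\},$$

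with all other constants mapped to $\emptyset$. This is a model in which $3$ belongs to $\mu(a)$ and to no other set. Hence $a$ is not potentially false. Since it occurs in $D$, it is true. □

## 4 Computing the Semantics

### 4.1 The Chase Procedure

Let $M=(r_1,\dots,r_n)$ be a family of rows. For $X\to A$ in $\mathcal{FD}$, a tuple $x$ over $X$ and an $A$-value $a$, we call $x\to a$ a *rule of $M$* if some row of $M$ contains $xa$. A row $s$ is *closed under $M$* if $x\subseteq s$ implies $a\in s$ for every rule $x\to a$ of $M$. We also define $\mu_M(a)=\{i\mid a\in r_i\}$, so that $\mu_M(s)=\{i\mid s\subseteq r_i\}$.

We use two direct consequences of Definition 1.

**(F1)** *Let $\mu$ be a model that is nonempty on every row of $M$. If $x\to a$ is a rule of $M$ and $x\subseteq s$, then $\mu(sa)=\mu(s)$.*

Indeed, $xa$ lies in a row, so $\mu(xa)\neq\emptyset$, and hence $\mu(s)\subseteq\mu(x)\subseteq\mu(a)$.

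**(F2)** *If every tuple of $D$ lies in a row of $M$, and every row of $M$ is closed under $M$, then $\mu_M$ is a model.*

Indeed, $\mu_M(xa)\ne\emptyset$ says that $x\to a$ is a rule, and $\mu_M(x)\subseteq\mu_M(a)$ says that every row containing $x$ contains $a$.

**Algorithm 1** (Chase)

1. Let $M$ list the tuples of $D$.
2. While there are a row $r$ of $M$ and a rule $x\to a$ of $M$ with $x\subseteq r$ and $a\notin r$, add $a$ to $r$.
3. Let $D^*$ consist of the maximal tuples among those that lie in a row of $M$.
4. For each $X\to A$ in $\mathcal{FD}$, let $inc(X\to A)$ consist of the tuples $x$ over $X$ such that $xa$ and $xa'$ are in $\mathsf{LoCl}(D^*)$ for two distinct $A$-values $a,a'$.

The loop terminates, because each step adds to a row a constant of $D$ that it lacked. From now on $M$ denotes the final family. Its rows are closed under $M$, and $\mathsf{LoCl}(D^*)$ is the set of tuples that lie in one of them.

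**Lemma 1.** *Every model of $\Delta$ is nonempty on every row of $M$. Moreover, $\Delta\vdash q$ if and only if $q\in\mathsf{LoCl}(D^*)$.*

*Proof.* A model $\mu$ is nonempty on the initial rows, and by (F1) no step changes $\mu(r)$. So if $q$ lies in a final row $r$, then $\mu(q)\supseteq\mu(r)\neq\emptyset$. If $q$ lies in no row, then $\mu_M(q)=\emptyset$, and $\mu_M$ is a model by (F2). □

In particular, $D^*$ does not depend on the order of the steps.

### 4.2 Computing True Tuples and Inconsistent Tuples

For tuples $q\subseteq t$, consider the condition

$$(*)\qquad \text{some } X\to A \text{ in } \pi_T(\mathcal{FD}) \text{ satisfies } X\subseteq Q^+_T \text{ and } t.X\in inc(X\to A).$$

**Lemma 2.** *Let $r$ be a row of $M$, and let $q\subseteq t\subseteq r$ be tuples with $T=sch(r)$. Then $q$ is potentially false if and only if $(*)$ holds.*

*Proof.* Let $s=t.Q^+_T$, so that $q\subseteq s\subseteq t$.

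Assume $(*)$, and let $\mu$ be a model. By Lemma 1, (F1) applies to $\mu$ and $M$. Each dependency $Y\to B$ used in computing $Q^+_T$ gives a rule $t.Y\to t.B$, because $t\subseteq r$. These rules lead from $q$ to $s$, so $\mu(q)=\mu(s)$. By $(*)$ there are also two rules $t.X\to a$ and $t.X\to a'$, where $t.X\subseteq s$ and $a,a'$ are distinct $A$-values not depending on $\mu$. Hence $\mu(q)=\mu(s)\subseteq\mu(a)\cap\mu(a')$, and $q$ is potentially false.

Assume that $(*)$ fails. We first show that $s$ is closed under $M$. Let $x\to a$ be a rule, coming from $X\to A$, with $x\subseteq s$. Since $r$ is closed, $a\in r$. Thus $XA\subseteq T$, and $X\subseteq Q^+_T$ gives $A\in Q^+_T$. Both $xa$ and $t.XA$ lie in $r$, while $x=t.X$ is not in $inc(X\to A)$. Therefore $a=t.A$, which belongs to $s$.

Now append $s$ to $M$ as row number $n+1$. This creates no new rule, because $s\subseteq r$. By (F2), the enlarged family defines a model $\mu$. We have $n+1\in\mu(q)$. As $s$ is a tuple, $n+1$ is not in $\mu(a)\cap\mu(a')$ for any two distinct values $a,a'$ of one attribute. So $q$ is not potentially false. □

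**Algorithm 2** (Inconsistent tuples)

1. Set $\mathsf{Inc}(\Delta):=\emptyset$.
2. For every $t$ in $D^*$ and every sub-tuple $q$ of $t$, add $q$ to $\mathsf{Inc}(\Delta)$ if $(*)$ holds.

The main result follows.

**Proposition 1.** *For every $\Delta=(D,\mathcal{FD})$ and every tuple $q$:*

1. *$q$ is inconsistent in $\Delta$ if and only if $q\in\mathsf{Inc}(\Delta)$.*
2. *$q$ is true in $\Delta$ if and only if $q\in\mathsf{LoCl}(D^*)\setminus\mathsf{Inc}(\Delta)$.*

*Proof.* By Lemma 1, the tuples that are true or inconsistent are those of $\mathsf{LoCl}(D^*)$, a set that includes $\mathsf{Inc}(\Delta)$. Let $q\subseteq t$ with $t\in D^*$. Then $t$ lies in a row $r$, and $T=sch(r)$ because $t$ is maximal. By Lemma 2, whichever such $t$ is chosen, $(*)$ holds exactly when $q$ is potentially false. □

**Example 2.** For Figure 1, the final rows are $acee'$ (twice) and $a'bcee'$. Thus $D^*=\{ace,\ ace',\ a'bce,\ a'bce'\}$, and the only conflict is $c\in inc(C\to E)$. The closure of $A$ within $ABCE$ contains $C$, so $a'$ is inconsistent. The closure of $A$ within $ACE$ is $A$, so $a$ is true. □

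### 4.3 The Case of False Tuples

**Proposition 2.** *Let $q\notin\mathsf{LoCl}(D^*)$ and $\Delta_q=(D\cup\{q\},\mathcal{FD})$. Then $q$ is false in $\Delta$ if $q\in\mathsf{Inc}(\Delta_q)$, and unknown otherwise.*

*Proof.* An inclusion $\mu(q)\subseteq\mu(a)\cap\mu(a')$ is trivial when $\mu(q)=\emptyset$, and the remaining models of $\Delta$ are exactly the models of $\Delta_q$. So $q$ is potentially false in $\Delta$ if and only if it is so in $\Delta_q$. Since $\Delta\nvdash q$ and $\Delta_q\vdash q$, Proposition 1 applied to $\Delta_q$ gives the result. □

### 4.4 Complexity Issues

Let $n=|D|$, and let $k\le|\mathcal{FD}|$ be the number of attributes that occur as right-hand sides. Let $\delta$ be the largest number of $A$-values $a$ with $\Delta\vdash xa$, over all $X\to A$ in $\mathcal{FD}$ and all $x\in inc(X\to A)$. Put $\delta=1$ if there is no such $x$. This is the parameter of [6], taken with our sets $inc$. For nonempty $D$ it is at most $n$.

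**Proposition 3.** *For fixed $U$ and $\mathcal{FD}$, all true and all inconsistent tuples are computed in time $O(n^3\delta^2+n^2\delta^{2k})$, hence in time $O(n^3\delta^{3|\mathcal{FD}|})$.*

*Proof.* Suppose that a row $r$ has several $A$-values. One of them was added by a rule $x\to a$ with $x\subseteq r$, and $\Delta\vdash xa'$ for every $A$-value $a'$ of $r$. So $r$ has at most $\delta$ values per attribute, and the loop makes at most $nk\delta$ steps.

To find a step, we look for rows $r,r'$ and a dependency $X\to A$ such that $r\cap r'$ has a value for each attribute of $X$, and $r'$ has an $A$-value missing from $r$. With sorted rows this costs $O(n^2\delta)$, so the loop costs $O(n^3\delta^2)$.

Each row contains at most $\delta^k$ tuples over its whole schema, and each of these has a bounded number of sub-tuples. Pairwise comparisons then yield $D^*$, the sets $inc$, $\mathsf{Inc}(\Delta)$ and $\mathsf{LoCl}(D^*)\setminus\mathsf{Inc}(\Delta)$ in time $O(n^2\delta^{2k})$. □

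## 5 Comparison with Earlier Approaches

### 5.1 Related Work

The proof in [6] has five stages: a limit mapping $\mu^*$, an algorithm for the closure of a tuple, a simulation between $\mu^*$ and a chase on tuples, a comparison of tuple closures with attribute closures, and the test itself. In our proof the chase and the model are the same object, so nothing has to be simulated. Tuple closures are not needed either, because Lemma 2 works inside one row.

Several ingredients are due to others.

- The mapping $\mu_M$ is essentially $\mu^*$, read one identifier at a time.
- Rows with several values per attribute are the *m-tuples* of the later *m-Chase* of Laurent and Spyratos [7, 8]. Lemma 1 corresponds to Theorem 1(3) of [7] together with the correctness of m-Chase for true tuples. Other chases that merge conflicting values appear in [3, 5].
- Refuting an inclusion with one fresh identifier is the device of Appendix B of [6], and resembles the classical completeness proof for Armstrong's axioms [10].
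- The failure of transitivity for dependencies in the presence of nulls is well known [2].

The papers [7, 8] use different notions of conflict, which concern only the attributes of the tuple itself. For $D=\{ab,ab'\}$ and $A\to B$, the tuple $a$ is consistent there, but inconsistent under Definition 2. Their characterizations therefore do not give Proposition 1. What we add is the test $(*)$ with its direct proof, and the analysis below.

### 5.2 The Algorithms as Printed

The chase of [6] keeps one value per attribute: on a conflict, it creates a copy of the tuple with one value replaced. Its output $D^\circ$ consists of the maximal elements of the least set $P$ of tuples that contains $D$, is closed under sub-tuples, and satisfies:

**(S)** if $X\to A$ is in $\mathcal{FD}$, $xa\in P$ is a tuple over $XA$, and $x\subseteq u\in P$, then $u[a]\in P$.

The sets $inc^\circ(X\to A)$ are obtained from $D^\circ$ as in step 4 of Algorithm 1. The set $\mathsf{Inc}^\circ(\Delta)$ is obtained as in Algorithm 2, using $D^\circ$, $inc^\circ$ and the *unrestricted* closure $Q^+$. The *printed statement*, Proposition 4 of [6], is our Proposition 1 with $D^\circ$ and $\mathsf{Inc}^\circ(\Delta)$ in place of $D^*$ and $\mathsf{Inc}(\Delta)$. Both differences matter.

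**Example 3.** In Figure 1 we have $ace\in D^\circ$, $c\in inc^\circ(C\to E)$ and $C\in A^+$. Hence $a\in\mathsf{Inc}^\circ(\Delta)$, although $a$ is true by Example 1. Both items of the printed statement fail. The faulty step is Proposition 3 of [6], whose proof applies to $t$ dependencies that need not lie within $sch(t)$. □

**Example 4.** Let $D=\{ab,ab',a'b\}$ and $\mathcal{FD}=\{A\to B,\ B\to A\}$. Rule (S) produces nothing new, so $D^\circ=D$. Yet every model satisfies

$$\emptyset\ne\mu(a)\subseteq\mu(b)\subseteq\mu(a')\qquad\text{and}\qquad\mu(a)=\mu(b').$$

Thus $\emptyset\neq\mu(a'b')\subseteq\mu(a)\cap\mu(a')$, and $a'b'$ is an inconsistent tuple outside $\mathsf{LoCl}(D^\circ)$. This refutes Lemma 3 of [6], whose proof treats as a tuple a union of tuples that may disagree on an attribute. □

The next proposition shows that these are the only two obstacles.

**Proposition 4.** *The printed statement holds for every table over $U$ if $\mathcal{FD}$ satisfies the following conditions.*

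**(C1)** *Whenever $X\to A$ and $Y\to B$ are in $\mathcal{FD}$ with $B\in X$ and $A\in Y$, the set $\mathcal{FD}$ contains $W\to A$ or $W\to B$ for some $W\subseteq XY\setminus AB$.*

**(C2)** *Whenever $X\to A$ is in $\mathcal{FD}$ and $X\subseteq Q^+$, the set $\mathcal{FD}$ contains $W\to A$ for some $W\subseteq Q^+_{QXA}$.*

*If every domain has at least two values, both conditions are also necessary.*

*Proof.* See Appendix A. □

Condition (C1) is vacuous when $\mathcal{FD}$ is *acyclic* in the sense of [8], meaning that it has no such pair of dependencies. Condition (C2) holds when $\mathcal{FD}$ is *normalized* in the sense of [8], so that it contains every nontrivial consequence with a minimal left-hand side. In that case $Q^+_T=Q^+\cap T$, and we may take $W=X$.

Normalizing does not repair the general statement, because it changes the semantics. In Figure 1, adding $A\to C$ makes $a$ inconsistent.

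## 6 Consistent Query Answering

We apply the definitions of [6] to the table $D^*$ of Algorithm 1. Consider the query SELECT $X$ WHERE $\Gamma$. For a table $R$, let $\sigma_\Gamma(R)$ be the set of its tuples that satisfy $\Gamma$, and let $\pi_X(R)$ be the set of restrictions to $X$ of its tuples that are defined on $X$.

The *answer* is $ans=\pi_X(\sigma_\Gamma(D^*))$. The *consistent answer* $ans^+$ consists of the tuples of $ans$ that are true in $\Delta_X=(\pi_X(D^*),\pi_X(\mathcal{FD}))$.

A *repair*, in the spirit of [1], is a maximal subset of $D^*$ in which no two tuples violate a dependency. With $R$ ranging over repairs, let

$$ans^\downarrow=\pi_X\Big(\bigcap_R\sigma_\Gamma(R)\Big),\qquad ans^\uparrow=\bigcap_R\pi_X(\sigma_\Gamma(R)).$$

**Proposition 5.** *A tuple $x\in ans$ is in $ans^+$ if and only if $x.Y\notin inc(Y\to B)$ for every $Y\to B$ in $\pi_X(\mathcal{FD})$. Moreover, $ans^\downarrow\subseteq ans^\uparrow\subseteq ans^+$.*

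*Proof.* Suppose that $x.Y\in inc(Y\to B)$ with $YB\subseteq X$. A row of $M$ containing $x$ is closed, so it also contains a $B$-value $b\ne x.B$. Then $x$ and $x[b]$ are both in $\pi_X(D^*)$, which makes $x$ inconsistent in $\Delta_X$. Furthermore, a tuple of $D^*$ containing $x[b]$ belongs to some repair, and no tuple of that repair contains $x$. So $x\notin ans^\uparrow$.

Conversely, suppose that $x\in ans$ is not true in $\Delta_X$. It belongs to $\pi_X(D^*)$, so it is inconsistent there. Proposition 1 and Lemma 1, applied to $\Delta_X$, give $Y\to B$ in $\pi_X(\mathcal{FD})$ and distinct $B$-values $b,b'$ such that $(x.Y)b$ and $(x.Y)b'$ are potentially true in $\Delta_X$. By Lemma 1, every model of $\Delta$ is a model of $\Delta_X$. Both tuples are therefore potentially true in $\Delta$, and $x.Y\in inc(Y\to B)$.

This proves the equivalence, and shows that no tuple of $ans\setminus ans^+$ is in $ans^\uparrow$. The inclusions $ans^\downarrow\subseteq ans^\uparrow\subseteq ans$ follow from the definitions. □

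We do not recover the further claim of [6] that its Algorithm 6 computes $ans^\uparrow$, because that claim fails. For $D=\{ab,ab'\}$, $A\to B$ and SELECT $A$ WHERE $B=b$, the algorithm returns $a$, whereas the repair $\{ab'\}$ has an empty answer.

## 7 Concluding Remarks

The characterization of true and inconsistent tuples proposed in [6] holds for all tables and all dependencies after two changes. The chase must keep conflicting values together in one row, and attribute closures must be taken within the schema of the chased tuple. The proof then needs one invariant and one additional row.

Two questions are left open here: (1) how to maintain the family $M$ under deletions, and (2) whether the argument extends to inclusion dependencies.

## Appendix A: Proof of Proposition 4

By Proposition 1, sufficiency follows once we show that $D^\circ=D^*$ and $\mathsf{Inc}^\circ(\Delta)=\mathsf{Inc}(\Delta)$.

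**Under (C1), $D^\circ=D^*$.** The set $\mathsf{LoCl}(D^*)$ contains $D$ and is closed under sub-tuples. It satisfies (S) because the final rows are closed. Hence $P\subseteq\mathsf{LoCl}(D^*)$.

For the converse, we show that throughout Algorithm 1 every tuple lying in a row is in $P$. This holds initially. Suppose that it holds just before a rule $x\to a$, coming from $X\to A$, adds $a$ to $r$. In particular $xa\in P$. Call a tuple $v\subseteq r$ *full* if $sch(v)=sch(r)$, where $r$ is the row before the step. Full tuples are in $P$, and it suffices to show that $v[a]\in P$ for each of them.

If $x\subseteq v$, this is (S). Every full tuple is reached from one containing $x$ by changing values on $X$ one at a time. So let $v$ and $v'$ be full tuples that differ only on some $B\in X$, and assume $v[a]\in P$. Since $r$ has two $B$-values, an earlier step used a dependency $Y\to B$ with $Y\subseteq sch(r)$. There are two cases.

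(i) Some $W\to B$ in $\mathcal{FD}$ has $W\subseteq sch(r)\setminus A$. Then $v'.WB\in P$ and $v'.W\subseteq v[a]$. Applying (S) to $v[a]$ gives $v'[a]\in P$.

(ii) There is no such dependency. Then $A\in Y$, and (C1) provides $W\to A$ with $W\subseteq sch(r)\setminus AB$. The tuple $(v.W)a$ is a sub-tuple of $v[a]$, so it is in $P$, and $v.W\subseteq v'$. Applying (S) to $v'$ gives $v'[a]\in P$.

Thus $P=\mathsf{LoCl}(D^*)$, so that $D^\circ=D^*$ and $inc^\circ=inc$.

**Under (C1) and (C2), $\mathsf{Inc}^\circ(\Delta)=\mathsf{Inc}(\Delta)$.** Since $Q^+_T\subseteq Q^+$, we have $\mathsf{Inc}(\Delta)\subseteq\mathsf{Inc}^\circ(\Delta)$. Conversely, let $q\in\mathsf{Inc}^\circ(\Delta)$ be witnessed by $t\in D^*$ and $X\to A$, and let $r$ be a final row containing $t$. As $t.X\in inc(X\to A)$ and $r$ is closed, $r$ has two $A$-values. By (C2), there is $W\to A$ with $W\subseteq Q^+_{QXA}\subseteq Q^+_T$. Then $t.W\in inc(W\to A)$, so $(*)$ holds.

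**Necessity of (C1).** Let (C1) fail for $X\to A$ and $Y\to B$. Let $g$ consist of one value for each attribute of $XY\setminus AB$, a set that may be empty. Take $D=\{gab,\ gab',\ ga'b\}$, with $a\neq a'$ and $b\neq b'$.

The first row acquires $a'$ through $X\to A$ and $b'$ through $Y\to B$. So $ga'b'$ is true or inconsistent, by Lemma 1.

The only new tuple over $XY$ that (S) could produce is $ga'b'$. It would come either from $gab'$ through some $W\to A$, or from $ga'b$ through some $W\to B$. In both cases $gab'$ and $ga'b$ would have to agree on $W$, that is, $W\subseteq XY\setminus AB$. This is excluded, so $D^\circ=D$. The printed statement then makes $ga'b'$ neither true nor inconsistent.

**Necessity of (C2).** Let (C2) fail for $X\to A$ and $Q$. Let $D$ consist of two tuples $t,t'$ over $T=QXA$ that differ only on $A$. Then $D^\circ=D$ and $t.X\in inc^\circ(X\to A)$, so $t.Q\in\mathsf{Inc}^\circ(\Delta)$.

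In Algorithm 1, both rows become $t\cup t'$. Only dependencies $W\to A$ can therefore have a nonempty set $inc$, and none of them has $W\subseteq Q^+_T$. By Lemmas 1 and 2, $t.Q$ is true, contrary to the printed statement. □
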